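\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsthm,amsmath,amssymb}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\mae}{mae}
\DeclareMathOperator{\Ai}{Ai}

\begin{document}

\title{Optimal Reconstruction of a Poisson Count through an Exponential Queue: A Two-Thirds Law for Threshold Sampling without Time Stamps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Poisson counting process is sampled, and the samples reach a remote monitor through a first-come-first-served exponential server. Wang, Chen, and Ephremides computed the average absolute distortion of a monitor that holds the last received value. We ask what the best causal monitor achieves when the rates are known and the packets carry no time stamps. Let $\lambda$, the mean number of events per service time, tend to infinity. Uniform and zero-wait sampling then give distortion of order $\lambda^{1/2}$. Threshold sampling, which matches uniform sampling to first order under the holding monitor, is polynomially worse. At load $\rho\in(0,1)$ its minimum distortion is asymptotic to $\kappa\,\lambda^{2/3}(\rho(1-\sigma))^{-1/3}$, where $\sigma$ is the waiting probability of the $D/M/1$ queue. The constant $\kappa$ is the error of a Brownian filtering problem with no parameters, and lies between $0.60$ and an explicit integral of value about $0.785$. The best stable threshold has limiting load $0.569\ldots$, and a monitor with one register attains the order $\lambda^{2/3}$ with an explicit Airy error law. Finally, adding a leak to the threshold rule restores the order $\lambda^{1/2}$ with empty packets, and no sampler has a better order.
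\end{abstract}

\section{Introduction}

Many devices in the Internet of Things report a running count, for example of vehicles, requests, or detected particles. When events are much more frequent than transmissions, the count has to be sampled, and each sample is out of date on arrival. The accuracy of the remote copy depends on when the device samples and on what the monitor does with the samples.

Wang, Chen, and Ephremides \cite{wce} studied the first choice. For a Poisson count and an exponential server, they found the average distortion of the uniform, threshold-based, and zero-wait policies when the monitor holds the last received value. All three expressions grow linearly with the event rate, as does their bound for interpolated reconstructions. This paper studies the second choice, and allows the monitor to be any causal estimator.

The threshold-based policy of \cite{wce} makes this question delicate. It sends a sample after every $\beta$ events, so its $i$th packet always reads $i\beta$. The monitor knows the content in advance. What it lacks is the generation time, which the queue hides. Under uniform sampling the generation time is known and the content is news. The holding monitor is insensitive to this difference, and at equal load its two distortions have the same leading term. We show that for the best monitor they have different exponents.

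Two lines of earlier work are relevant. The first concerns timely information in queues. The age of information was introduced in \cite{kyg}. Sun, Polyanskiy, and Uysal \cite{spu} found the optimal sampler of a Wiener process over a channel with random delay, with samples that carry their sampling times. Rabi, Moustakides, and Baras \cite{rmb} observed that event triggering changes the best estimator of a Poisson counter when there is no delay. The capacity of the departure times of a queue was found in \cite{av}, and we use the point-process description of that channel from \cite{sv}. Inference about a queue from partial records is treated in \cite{larson} and surveyed in \cite{ant}. For $\beta=1$, Burke's theorem \cite{burke} says that the stationary backlog is independent of past departures. Our regime is the opposite one, in which $\beta$ is large.

The second line concerns one-sided noise, and it is technically the closest. Bibinger, Jirak, and Rei\ss{} \cite{bjr} estimate volatility from Poisson points lying above a semimartingale. They identify the cube-root scaling of that model and express a Laplace transform for local minima through Airy functions. Rei\ss{} and Schmidt-Hieber \cite{rsh} give the likelihood of the boundary model and cube-root posterior contraction for a Brownian prior. Meister and Rei\ss{} \cite{mr} reduce regression with independent non-regular errors and a smooth mean to Poisson boundary models. In clock synchronization, shift-equivariant estimators of a fixed offset are studied in \cite{gbkb}, and minimum filters with an allowance for drift are used in \cite{olson}. These works suggest the exponent $2/3$. However, delays in a queue depend on each other and on the signal, and a converse has to cover every use of the entire departure record. To our knowledge, neither that converse nor the exact asymptotic error has been obtained before. Our contributions are the following.

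\subsubsection{The minimum distortion of threshold sampling}
We couple the departure record with Poisson points above a Brownian path, and prove that the optimal filter for that path forgets its starting point. This gives the exact first-order distortion as the event rate grows, and the asymptotically optimal stable threshold. We also find the limiting error law of a simple monitor of the optimal order.

\subsubsection{The comparison with other samplers}
We show that uniform and zero-wait sampling attain the best possible order, which is strictly smaller. A modified threshold rule attains it too, although its packets are empty. The loss of the original rule therefore comes from the way it encodes the count in time.

Section II gives the model. Section III treats uniform and zero-wait sampling, and Section IV treats threshold sampling. Section V presents the modified rule. Section VI evaluates the constants, and Section VII concludes.

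\section{System Model}

Let $N(t)$ be a Poisson process of rate $\lambda$ with $N(0)=0$. Packet $i$ is generated at time $t_i$ and joins an initially empty first-come-first-served queue. It is delivered at
\begin{equation}\label{fcfs}
t_i'=\max(t_i,t_{i-1}')+v_i,\qquad t_0=t_0'=0,
\end{equation}
where the $v_i$ are i.i.d.\ exponential variables independent of $N$. We choose the time unit so that $\E v_i=1$. For a general service rate $\mu$, replace $\lambda$ by $\lambda/\mu$ in the distortion formulas. Let $K(t)$ be the number of packets delivered by time $t$, and $Q(t)$ the number in the system.

Following \cite{wce}, packet $i$ reports $N(t_i)$. We assume that it contains nothing else, and in particular no time stamp. The monitor knows the rates, the policy, and the time origin. The \emph{uniform policy} has $t_i=i/\rho$, with load $\rho<1$. The \emph{zero-wait policy} has $t_1=0$ and $t_{i+1}=t_i'$. The \emph{threshold-based policy} takes $t_i$ to be the time of event number $i\beta$, where $\beta$ is an integer. Its load is $\lambda/\beta$, and we consider only stable thresholds, $\beta>\lambda$.

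Write $\mae(X\mid\mathcal F)$ for the minimum of $\E|X-\hat X|$ over $\mathcal F$-measurable $\hat X$. A conditional median attains it.

\begin{definition}
Let $\mathcal F_t$ be generated by the delivery times and contents of the packets delivered by time $t$. The average distortion of an adapted reconstruction $\hat N$ is $\limsup_{H\to\infty}H^{-1}\int_0^H\E|N(t)-\hat N(t)|\,\dd t$. The minimum distortion of a policy is
\begin{equation}
\Theta^*=\limsup_{H\to\infty}\frac1H\int_0^H e(t)\,\dd t,\qquad e(t)=\mae(N(t)\mid\mathcal F_t).
\end{equation}
\end{definition}

For $\rho\in(0,1)$, define $\sigma=\sigma(\rho)\in(0,1)$ and $\gamma=\gamma(\rho)$ by
\begin{equation}\label{sigma}
\sigma=e^{-(1-\sigma)/\rho},\qquad \gamma=\rho(1-\sigma).
\end{equation}
The sojourn times of a $D/M/1$ queue with load $\rho$ form an ergodic chain whose stationary law is exponential with rate $1-\sigma$ \cite{kleinrock}. Thus $\gamma$ is the rate of packets that find that queue empty.

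We will also use an equivalent description of the server. Let $S$ be a unit-rate Poisson process independent of $N$, whose points we call \emph{ticks}. A tick delivers a packet if the system is not empty. Then
\begin{equation}\label{reflect}
Q(t)=\max_{0\le u\le t}\big[\#\{i\ge1:u<t_i\le t\}-S(t)+S(u)\big]
\end{equation}
for any policy that generates no packet at time zero.

Table \ref{tab} summarizes the results. Its middle column follows from \cite{wce}. For the threshold entry, note that the quantity $x=z_0^{-\beta}\in(0,1)$ of that paper solves $x=(1+(1-x)/\lambda)^{-\beta}$, and so tends to $\sigma$.

\begin{table}[t]
\centering
\caption{Leading term of the average distortion as $\lambda\to\infty$}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Policy & Holding monitor \cite{wce} & Best causal monitor\\ \hline
uniform, load $\rho$ & $\big(\frac1{2\rho}+\frac1{1-\sigma}\big)\lambda$ & $\sqrt{2/\pi}\;\E\sqrt{A_\rho}\;\lambda^{1/2}$ (Theorem \ref{th:unif})\\ \hline
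zero-wait & $2\lambda$ & $\frac{3}{2\sqrt2}\lambda^{1/2}$ (Theorem \ref{th:unif})\\ \hline
threshold, $\lambda/\beta\to\rho$ & $\big(\frac1{2\rho}+\frac1{1-\sigma}\big)\lambda$ & $\kappa\,\gamma^{-1/3}\lambda^{2/3}$ (Theorem \ref{th:main})\\ \hline
leaky threshold, empty packets & -- & at most $4\lambda^{1/2}$ (Theorem \ref{th:leak})\\ \hline
\end{tabular}
\end{table}

\section{Uniform and Zero-Wait Sampling}

Under these two policies the monitor can recover every generation time, and the problem reduces to prediction. Let $m(x)$ be the mean absolute deviation of a Poisson variable of mean $x$ from its median. The function $m$ is continuous and satisfies $m(x)\le\sqrt x$. By the central limit theorem, $m(x)\sim\sqrt{2x/\pi}$ as $x\to\infty$.

\begin{theorem}\label{th:unif}
Let $A_\rho$ be the sum of a uniform variable on $(0,1/\rho)$ and an independent exponential variable of rate $1-\sigma$. Let $A_{zw}$ be the sum of two independent unit exponentials. The minimum distortions of the uniform and zero-wait policies, and their behavior as $\lambda\to\infty$, are
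\[
\Theta^*_{u}=\E\,m(\lambda A_\rho)\sim\sqrt{2\lambda/\pi}\;\E\sqrt{A_\rho},\qquad
\Theta^*_{zw}=\E\,m(\lambda A_{zw})\sim\frac{3\sqrt\lambda}{2\sqrt2}.
\]
\end{theorem}
\begin{IEEEproof}
The generation and delivery times are independent of $N$, and the age $A(t)=t-t_{K(t)}$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the increment $N(t)-N(t_{K(t)})$ is therefore Poisson with mean $\lambda A(t)$. Hence $e(t)=\E\,m(\lambda A(t))$.

Under uniform sampling and for $t>x$, we have $A(t)\le x$ exactly when the first packet generated at or after $t-x$ is delivered by $t$. So the time-averaged law of $A(t)$ tends to that of $A_\rho$. Under zero-wait sampling, $A(t)$ is the time since the second most recent tick, truncated at $t$, and its law tends to that of $A_{zw}$. In both cases $\E A(t)$ is bounded, so $m(\lambda A(t))$ is uniformly integrable. This proves the equalities. The asymptotics follow by dominated convergence, with $\E\sqrt{A_{zw}}=\Gamma(5/2)$.
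\end{IEEEproof}

\section{Threshold-Based Sampling}

We first introduce a limiting estimation problem and couple the queue with it. We then analyze a simple reconstruction algorithm, and finally derive the minimum distortion and the optimal threshold.

\subsection{The Boundary Model}

Let $B$ be a standard Brownian motion on $[0,T]$. Let $\mathcal P$ be an independent Poisson process of unit intensity on $[0,\infty)\times\mathbb R$. The observation is the set of points above the path,
\[
\Pi=\{(s,y)\in\mathcal P: s\le T,\ y\ge B(s)\}.
\]
We list points by increasing height $y$. For a point set $\omega$, let $\omega-x$ denote its downward shift by $x$. Let $\ell$ be the lowest height in $\Pi$, and put $\Pi^\circ=\Pi-\ell$. Define
\begin{equation}
\kappa_T=\mae(B(T)\mid\Pi),\qquad \bar\kappa_T=\mae(B(T)-\ell\mid\Pi^\circ).
\end{equation}
The first is the error of an observer who knows the starting level. The second is the least error of an estimator that commutes with vertical shifts, and so does not need that level.

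\begin{lemma}\label{le:forget}
The function $\kappa_T$ is nondecreasing and has a finite limit $\kappa>0.60$. Moreover, $\bar\kappa_T\to\kappa$ as $T\to\infty$ through the integers.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{ap:forget}.
\end{IEEEproof}

\subsection{From the Queue to the Boundary Model}

Unless stated otherwise, limits are now taken as $\lambda\to\infty$ along a sequence with $\lambda/\beta\to\rho\in(0,1)$. Set
\begin{equation}\label{scales}
d=\beta/\lambda,\qquad \ve=(\lambda\gamma)^{-1/3},\qquad \tau=\lambda\ve^2=\frac1{\gamma\ve}.
\end{equation}
Here $\ve$ will be the timing accuracy of the monitor, $\tau$ the length of its useful memory, and $\lambda\ve=\gamma^{-1/3}\lambda^{2/3}$ the size of its counting error. We work at a time $t=t_\lambda\ge\lambda$. This time is otherwise arbitrary, so our asymptotic bounds hold uniformly over $t\ge\lambda$, and hence for time averages.

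Fix $T>0$ and put $u_0=t-T\tau$. Define
\[
X(u)=u-\frac{N(u)}\lambda,\qquad x_0=X(u_0),\qquad B_\lambda(s)=\frac{X(u_0+s\tau)-x_0}{\ve}.
\]
Since $\lambda\tau=(\lambda\ve)^2\to\infty$, the process $B_\lambda$ converges weakly to a standard Brownian motion. It is independent of the history up to $u_0$. Write $s(u)=(u-u_0)/\tau$, and call $a_i=id+x_0$ the \emph{nominal time} of packet $i$. For $u\ge u_0$,
\begin{equation}\label{generated}
t_i\le u\iff N(u)\ge i\beta\iff u-a_i\ge\ve B_\lambda(s(u)).
\end{equation}
In particular,
\begin{equation}\label{key}
\text{a tick at $u$ delivers a packet}\iff \frac{u-a_{K(u-)+1}}{\ve}\ge B_\lambda(s(u)).
\end{equation}
So each tick has a height, and the monitor sees the ticks that lie above $B_\lambda$. Up to an unknown vertical shift, it records them in the $\mathcal F_t$-measurable set
\[
\Xi=\Big\{\Big(s(t_i'),\frac{t_i'-id}{\ve}\Big):u_0<t_i'\le t\Big\}.
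\]

\begin{lemma}\label{le:tail}
There is $\theta>0$ such that $\Pr\{Q(u)\ge1+x\}\le e^{-\theta x}$ for all large $\lambda$ and all $u,x\ge0$.
\end{lemma}
\begin{IEEEproof}
By \eqref{reflect} and time reversal, $Q(u)-1$ is stochastically at most $\sup_{w\ge0}[N(w)/\beta-S(w)]$. Choose $\theta>0$ with $\rho\theta+e^{-\theta}-1<0$. For large $\lambda$ we have $\lambda(e^{\theta/\beta}-1)+e^{-\theta}-1<0$. Then $\exp\{\theta(N(w)/\beta-S(w))\}$ is a supermartingale, and the maximal inequality applies.
\end{IEEEproof}

\begin{lemma}\label{le:couple}
For each $\lambda$, the system can be constructed together with a copy $(B,\Pi)$ of the boundary model and a $\sigma$-field $\mathcal G$ independent of $(B,\Pi)$, so that $x_0$ is $\mathcal G$-measurable and the following hold.
\begin{enumerate}
\item[(a)] $\sup_{s\le T}|B_\lambda(s)-B(s)|\to0$ in probability.
\item[(b)] With probability tending to one, $(K(u))_{u\le t}$ equals a process determined by $\mathcal G$ and $\Pi$.
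\item[(c)] For each $k$, the set $\Xi-x_0/\ve$ has a $k$th lowest point with probability tending to one. Its distance from the $k$th lowest point of $\Pi$ tends to zero in probability.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: Construction.} Take four independent objects. The first is the history of the system up to $u_0$. The second consists of the later increments of $N$ and a Brownian motion $B$, coupled by the Skorokhod representation so that (a) holds. The third is $\mathcal P$, and the fourth is a unit-rate Poisson process $S^\circ$. Let $\mathcal G$ be generated by the first and the fourth.

Fix $M>0$. The \emph{gates} $I_i=(a_i-M\ve,a_i+M\ve]$ are disjoint for large $\lambda$. Call a gate \emph{complete} if it lies in $(u_0,t]$. Call $I_i$ \emph{open} if it is complete and $K(a_i-M\ve)\ge i-1$. We generate the ticks after $u_0$ in time order. If $I_i$ is the $j$th open gate, its ticks are the times $a_i+\ve y$ for
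\[
(s,y)\in\mathcal P\cap\big([(j-1)\ve,j\ve)\times(-M,M]\big).
\]
Outside the open gates, the ticks are those of $S^\circ$.

Given the first two objects, the gates are fixed, and whether a gate is open depends only on earlier ticks. In either case the gate is filled with an unused Poisson process of unit rate. The ticks thus form a unit-rate Poisson process independent of the first two objects, so the system has the correct law.

\emph{Step 2: A good event.} Let $J(s)$ count the open gates that begin by time $u_0+s\tau$. Appendix \ref{ap:lln} proves that
\begin{equation}\label{lln}
\sup_{s\le T}|\ve J(s)-s|\to0\quad\text{in probability}.
\end{equation}
Consequently, if a point $(s,y)$ produces a tick at $u$, then $|s(u)-s|\to0$ in probability, uniformly over such points. Consider three conditions.
\begin{enumerate}
\item[(i)] $|B|<M$ and $|B_\lambda|<M$ on $[0,T]$.
\item[(ii)] Within $(u_0,t]$, no gate has two ticks and no incomplete gate has a tick.
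\item[(iii)] The points of $\mathcal P$ that produce ticks are exactly those in $[0,T]\times(-M,M]$. For each of them, $y\ge B_\lambda(s(u))$ if and only if $y\ge B(s)$.
\end{enumerate}
Condition (ii) fails with probability at most $(T\tau/d+1)(2M\ve)^2+4M\ve$, which tends to zero. The law of $(B,\mathcal P)$ does not depend on $\lambda$. Almost surely $\mathcal P$ has finitely many points in $[0,T+1]\times[-M,M]$, and none lies on the graph of $B$ or on the line $s=T$. By (a), \eqref{lln}, and the continuity of $B$, condition (iii) therefore holds with probability tending to one. So the three conditions hold except with probability at most $\Pr\{\sup_{[0,T]}|B|\ge M\}+o(1)$.

\emph{Step 3: The record on the good event.} Assume (i)--(iii). By (i) and \eqref{generated}, packet $i$ has not been generated when a complete gate $I_i$ begins. Together with (ii), this shows that a tick $u$ in an open gate $I_i$ has $K(u-)+1=i$. By \eqref{key} and (iii), it delivers a packet exactly when its point belongs to $\Pi$.

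Now take any other tick $u$, and let $i=K(u-)+1$. Then $u\notin I_i$, since otherwise (ii) would make $I_i$ open. By \eqref{key} and (i), this tick delivers a packet exactly when $u>a_i+M\ve$.

These two rules, applied in time order, identify the open gates and rebuild $K$ from $\mathcal G$ and $\Pi$ alone. They also match the points of $\Xi-x_0/\ve$ of height at most $M$ with those of $\Pi$. Matched points have equal heights, and their abscissae differ by at most $1/M$ outside a further event of vanishing probability. Letting $M\to\infty$ sufficiently slowly with $\lambda$ gives (b) and (c).
\end{IEEEproof}

\subsection{Reconstruction with One Register}

The following algorithm is a version of the minimum filter with a drift allowance \cite{olson}. Fix $\delta>0$. The monitor keeps a register $R$ that starts at zero and grows at the slightly reduced speed $\lambda-\delta/\ve$. Whenever a delivered value exceeds $R$, the register is raised to that value. Thus
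\begin{equation}\label{register}
R(t)=\max_{0\le i\le K(t)}\big[i\beta+(\lambda-\delta/\ve)(t-t_i')\big].
\end{equation}
Its normalized error is
\begin{equation}\label{Z}
Z_\lambda=\frac{N(t)-R(t)}{\lambda\ve}=\min_{0\le i\le K(t)}\Big[\frac{t_i'-id-X(t)}{\ve}+\delta\,\frac{t-t_i'}{\tau}\Big].
\end{equation}

\begin{lemma}\label{le:moment}
For $T\ge0$ and real $z$, the probability that some term of \eqref{Z} with $t_i'\le t-T\tau$ is at most $z$ does not exceed $e^{\delta z-\delta^2T/2}$. Moreover, $\limsup\E Z_\lambda^2<\infty$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{ap:moment}.
\end{IEEEproof}

Let $f(z)=\Ai(2^{1/3}(z+\delta^2/2))$, where $\Ai$ is the Airy function, and set
\begin{equation}\label{airy}
G_\delta(z)=
\begin{cases}
\dfrac{2\delta e^{\delta z}f(z)}{\delta f(0)-f'(0)},& z\ge0,\\[3mm]
1-(1-G_\delta(0))\,e^{2\delta z},& z<0.
\end{cases}
\end{equation}

\begin{theorem}\label{th:alg}
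Let $\lambda\to\infty$ and $\lambda/\beta\to\rho\in(0,1)$. Then, at times $t\ge\lambda$, the error $Z_\lambda$ converges in law to a variable $Z$ with $\Pr\{Z>z\}=G_\delta(z)$. If $z_\delta$ is a median of $Z$, the reconstruction $\hat N(t)=R(t)+z_\delta\lambda\ve$ has average distortion asymptotic to $c(\delta)\gamma^{-1/3}\lambda^{2/3}$, where
\begin{equation}\label{cdelta}
c(\delta)=\int_{-\infty}^\infty\min\{G_\delta(z),1-G_\delta(z)\}\,\dd z.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The minimum of the terms of \eqref{Z} with $t_i'>u_0$ is
\[
\min_{(s,y)\in\Xi-x_0/\ve}[y+\delta(T-s)]-B_\lambda(T).
\]
Only points within $\delta T$ of the lowest height matter. By Lemma \ref{le:couple}, this converges in law to $\min_{\Pi}[y+\delta(T-s)]-B(T)$. Condition on $B$ and put $W(u)=B(T)-B(T-u)$. The Poisson void probability shows that the limit exceeds $z$ with probability $\E\exp\{-\int_0^T(z+W(u)-\delta u)^+\dd u\}$. Lemma \ref{le:moment} controls the other terms as $T\to\infty$. Hence
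\begin{equation}\label{fk}
\Pr\{Z_\lambda>z\}\to\E\exp\Big\{-\int_0^\infty(z+W(u)-\delta u)^+\dd u\Big\},
\end{equation}
where $W$ is a standard Brownian motion. The right side tends to $1$ as $z\to-\infty$ and to $0$ as $z\to\infty$.

We evaluate it by the Feynman--Kac method, which \cite{bjr} applies to the case without drift. Since $f''=(2z+\delta^2)f$, each branch of \eqref{airy} solves $\frac12G''-\delta G'=z^+G$. The values and first derivatives agree at zero, so $G_\delta$ is twice continuously differentiable. It is bounded and tends to $1$ at $-\infty$. By It\^o's formula,
\[
G_\delta(z+W(u)-\delta u)\exp\Big\{-\int_0^u(z+W(w)-\delta w)^+\dd w\Big\}
\]
is a bounded martingale. Letting $u\to\infty$ identifies \eqref{fk} with $G_\delta(z)$. Finally, the second-moment bound gives $\E|Z_\lambda-z_\delta|\to\E|Z-z_\delta|=c(\delta)$.
\end{IEEEproof}

\subsection{The Minimum Distortion and the Optimal Threshold}

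\begin{theorem}\label{th:main}
Let $\lambda\to\infty$ and $\lambda/\beta\to\rho\in(0,1)$. The minimum distortion of the threshold-based policy without time stamps satisfies
\begin{equation}\label{main}
\Theta^*(\beta)\sim\kappa\left(\frac{\lambda^2}{\rho(1-\sigma)}\right)^{1/3}.
\end{equation}
The constant $\kappa$, defined in Lemma \ref{le:forget}, does not depend on $\rho$, and $0.60<\kappa\le\inf_{\delta>0}c(\delta)$.
\end{theorem}
\begin{IEEEproof}
\emph{Converse.} Let $\hat N(t)$ be an optimal estimate. It is a function of $(K(u))_{u\le t}$, because the packet contents are deterministic. We have $N(t)=\lambda(t-x_0)-\lambda\ve B_\lambda(T)$. Define $\hat B$ by $\hat N(t)=\lambda(t-x_0)-\lambda\ve\hat B$. By Lemma \ref{le:couple}(b), with probability tending to one $\hat B$ equals a variable $\tilde B$ determined by $\mathcal G$ and $\Pi$. Let $[x]_L$ be the projection of $x$ onto $[-L,L]$. Then
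\begin{align}
\frac{e(t)}{\lambda\ve}\ge\E\big|[B_\lambda(T)]_L-[\hat B]_L\big|
&=\E\big|[B(T)]_L-[\tilde B]_L\big|+o(1)\nonumber\\
&\ge\kappa_T-\E(|B(T)|-L)^++o(1).\label{clip}
\end{align}
The last step uses the independence of $\mathcal G$ and $(B,\Pi)$. Letting $L\to\infty$ and then $T\to\infty$ gives $\liminf e(t)/(\lambda\ve)\ge\kappa$.

\emph{Achievability.} Fix an integer $T$ and $\eta>0$. An integrable function of $\Pi^\circ$ can be approximated in $L^1$ by a bounded continuous function of finitely many of its lowest points. So there is such a function $g$, using $k$ points, with
\[
\E|B(T)-\ell-g(\Pi^\circ)|\le\bar\kappa_T+\eta.
\]
For a set $\omega$ with at least $k$ points and lowest height $\ell(\omega)$, put $\phi(\omega)=\ell(\omega)+g(\omega-\ell(\omega))$. Otherwise put $\phi(\omega)=0$. The monitor can compute the estimate $\lambda t-\lambda\ve\phi(\Xi)$, whose normalized error is $D_\lambda=\phi(\Xi)-X(t)/\ve$. When $\Xi$ has at least $k$ points,
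\[
D_\lambda=\phi(\Xi-x_0/\ve)-B_\lambda(T).
\]
By Lemma \ref{le:couple}, $D_\lambda$ converges in law to $\phi(\Pi)-B(T)$.

To control rare large errors, project this estimate onto $[R(t)-L\lambda\ve,R(t)+L\lambda\ve]$, using $\delta=1$ in \eqref{register}. If $|Z_\lambda|\le L$, this interval contains $N(t)$, so the normalized absolute error is at most $\min(|D_\lambda|,2L)$. Otherwise it is at most $2|Z_\lambda|$. Therefore
\[
\limsup\frac{e(t)}{\lambda\ve}\le\bar\kappa_T+\eta+\frac2L\limsup\E Z_\lambda^2.
\]
Let $L\to\infty$, $\eta\to0$, and $T\to\infty$. Lemmas \ref{le:moment} and \ref{le:forget} give \eqref{main}. Comparing \eqref{main} with Theorem \ref{th:alg} gives $\kappa\le c(\delta)$.
\end{IEEEproof}

To optimize over all stable thresholds, we must exclude loads that drift to the ends of $(0,1)$.

\begin{lemma}\label{le:ends}
If $\lambda\to\infty$, $\beta>\lambda$, and $\lambda/\beta$ tends to $0$ or to $1$, then $\Theta^*(\beta)/\lambda^{2/3}\to\infty$.
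\end{lemma}
\begin{IEEEproof}
See Appendix \ref{ap:ends}.
\end{IEEEproof}

\begin{theorem}\label{th:opt}
Let $x_*$ be the positive root of $e^x=1+2x$, and put
\[
\rho_*=\frac{1-e^{-x_*}}{x_*}=0.569\ldots,\qquad \gamma_*=\frac{(1-e^{-x_*})^2}{x_*}=0.407\ldots
\]
As $\lambda\to\infty$, we have $\inf_{\beta>\lambda}\Theta^*(\beta)\sim\kappa\gamma_*^{-1/3}\lambda^{2/3}$. A sequence of stable thresholds attains this asymptotic value if and only if $\lambda/\beta\to\rho_*$.
\end{theorem}
\begin{IEEEproof}
Put $x=-\ln\sigma$ in \eqref{sigma}. Then $\rho=(1-e^{-x})/x$, which is a bijection from $(0,\infty)$ to $(0,1)$, and $\gamma=(1-e^{-x})^2/x$. This function vanishes at both ends, and its only critical point is $x_*$. Every sequence of loads has a subsequence converging in $[0,1]$. Apply Theorem \ref{th:main} or Lemma \ref{le:ends} to that subsequence.
\end{IEEEproof}

The best threshold thus maximizes the rate of packets that find the server idle. A lower threshold sends more packets, but more of them wait, and waiting conceals their generation times.

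\section{Threshold Sampling with a Leak}

In one service time the count fluctuates by about $\sqrt\lambda$. The threshold rule turns this into a time shift of about $1/\sqrt\lambda$, far below the noise of the server. The shift can be amplified by removing most of the known drift and lowering the threshold. For $\lambda\ge1$, the \emph{leaky threshold policy} sends its $i$th packet when
\begin{equation}
V(t)=\frac t2+\frac{N(t)-\lambda t}{\sqrt\lambda}
\end{equation}
first reaches or exceeds $i$. The packets are empty, and the sampler does not observe the queue.

\begin{theorem}\label{th:leak}
Let $\lambda\ge1$. Under the leaky threshold policy, the reconstruction $\hat N(t)=\lambda t+\sqrt\lambda\,(K(t)-t/2)$ satisfies $\E|N(t)-\hat N(t)|\le4\sqrt\lambda$ for every $t$. Conversely, every causal sampler, even one that observes the queue and puts its entire history in each packet, has
\[
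\Theta^*\ge\E\,m(\lambda v_1),\qquad\text{where }\E\,m(\lambda v_1)\sim\sqrt{\lambda/2}\text{ as }\lambda\to\infty.
\]
\end{theorem}
\begin{IEEEproof}
The error equals $\sqrt\lambda\,(V(t)-K(t))$. The number of packets generated by time $u$ is $\lfloor\sup_{w\le u}V(w)\rfloor$, which is at least $V(u)-1$. By \eqref{reflect},
\begin{align*}
K(t)-V(t)&\le\sup_{u\le t}[V(u)-V(t)],\\
V(t)-K(t)&\le1+\sup_{u\le t}[V(t)-V(u)-S(t)+S(u)].
\end{align*}
After time reversal, these are suprema of L\'evy processes with mean $-1/2$ per unit time and variances $1$ and $2$ per unit time. Kingman's inequality \cite{kingman} bounds the mean supremum of a random walk with negative drift by the step variance divided by twice the absolute mean step. It extends to L\'evy processes through dyadic skeletons. The two suprema therefore have means at most $1$ and $2$, and $\E|V(t)-K(t)|\le4$.

For the converse, reveal $S$ and any independent randomization of the sampler. Reveal also the path of $N$ up to the last tick before $t$. These determine everything delivered by $t$. The remaining increment of $N$ is Poisson over an interval whose length has the law of $\min(v_1,t)$. Hence $e(t)\ge\E\,m(\lambda\min(v_1,t))$. Let $t\to\infty$, and use $\E\sqrt{v_1}=\sqrt\pi/2$ for the asymptotics.
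\end{IEEEproof}

\section{Numerical Evaluation}

The numbers in this section evaluate the formulas above and are not simulations. For $\delta=2^{1/3}$ and $x\ge0$, formula \eqref{airy} becomes
\[
G_\delta(x/\delta)=\frac{2e^x\Ai(1+x)}{\Ai(1)-\Ai'(1)}.
\]
At $x=0,1,2,3,4,5$ its values are approximately $0.919$, $0.645$, $0.331$, $0.130$, $0.040$, and $0.010$. The median is $z_\delta\approx1.14$, and quadrature of \eqref{cdelta} gives $c(\delta)\approx0.785$. Since $\kappa>0.60$, the one-register monitor is asymptotically within a factor of about $1.31$ of the best monitor.

With $\gamma_*^{-1/3}\approx1.349$, the coefficient of $\lambda^{2/3}$ at the optimal threshold lies between about $0.81$ and $1.06$. The optimal load $0.569$ is higher than the value of about $0.52$ found in \cite{wce} for uniform sampling with the holding monitor. The loss relative to uniform or zero-wait sampling grows as $\lambda^{1/6}$. These statements are asymptotic and do not rank the policies at small $\lambda$.

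\section{Conclusion}

We determined the first-order distortion of the best causal monitor for the three samplers of \cite{wce}, at high event rates and without time stamps. Uniform and zero-wait sampling have exponent $1/2$. Threshold sampling has exponent $2/3$, and its load enters only through the rate of packets that find the server idle. A leak restores the exponent $1/2$ with no payload. We have characterized and bounded $\kappa$, but have not found a closed form for it. Other service distributions and unknown event rates remain to be studied.

\appendices

\section{Proof of Lemma \ref{le:forget}}\label{ap:forget}

\emph{Step 1: Monotonicity and moments.} For $T'>T$, revealing $B$ and $\Pi$ over $[0,T'-T]$ leaves an independent copy of the problem of length $T$. Hence $\kappa_{T'}\ge\kappa_T$.

In Steps 1--4, let $T$ be a positive integer. Let $\ell_k$ be the lowest height in $\Pi$ over $[k,k+1]$. It is at least the minimum of $B$ on that interval, and at most the maximum plus a unit exponential variable. So $\sup_{s\in[k,k+1]}|B(s)-\ell_k|$ has a finite $L^2$ norm $C_0$, the same for all $k$ and $T$. Put $B^\circ=B-\ell$ and $\ell_k^\circ=\ell_k-\ell$. The latter is a function of $\Pi^\circ$, and
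\begin{equation}\label{C0}
\|B^\circ(s)-\ell_k^\circ\|_2\le C_0,\qquad s\in[k,k+1].
\end{equation}
In particular $\kappa_T\le\bar\kappa_T\le C_0$, so $\kappa$ exists and is finite.

\emph{Step 2: The posterior law.} Write $b\preceq\omega$ if all points of $\omega$ lie on or above the path $b$. Let $\mathsf P_b$ be the law of $\Pi$ given $B=b$. For $b_1\le b_2$, the law $\mathsf P_{b_2}$ is $\mathsf P_{b_1}$ conditioned to have no point between the paths. Thus, as in \cite[Lemma 2.1]{rsh},
\begin{equation}\label{lik}
\frac{\dd\mathsf P_{b_2}}{\dd\mathsf P_{b_1}}(\omega)=e^{\int_0^T(b_2-b_1)}\mathbf 1\{b_2\preceq\omega\}.
\end{equation}
Above the constant path $-M$, the variable $\ell+M$ is exponential with rate $T$. It is independent of $\Pi^\circ$, whose law $\mathsf P^\circ$ in this case does not depend on $M$. Taking $-M\le\min b$ in \eqref{lik}, we find that under $\mathsf P_b$ the pair $(\ell,\Pi^\circ)$ has law
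\[
Te^{\int_0^T(b-\ell)}\mathbf 1\{b-\ell\preceq\omega\}\,\dd\ell\;\mathsf P^\circ(\dd\omega).
\]
Let $\mathbb W$ be Wiener measure with its starting point distributed by Lebesgue measure. It follows that the conditional law of $B^\circ$ given $\Pi^\circ=\omega$ is proportional to
\begin{equation}\label{post}
e^{\int_0^Tb}\,\mathbf 1\{b\preceq\omega\}\,\mathbb W(\dd b).
\end{equation}
Given $\Pi^\circ$, draw $B'$ from this law independently of $B^\circ$. It also satisfies \eqref{C0}.

\emph{Step 3: Two posterior paths meet.} Let $p_T$ be the probability that $B'$ and $B^\circ$ never meet on $[0,T]$. Condition on $\Pi^\circ$, on the whole path $B^\circ$, and on $B'(0),B'(1),\ldots,B'(T)$. By \eqref{post}, the pieces of $B'$ over the unit intervals are independent. Each is a Brownian bridge weighted by the exponential of its integral and constrained to stay below the points.

By the Cameron--Martin formula, the exponential weight adds the parabola $s(1-s)/2$ to a bridge of unit length. Without the constraint, the midpoint would thus exceed the average of the endpoints by a normal variable $\zeta$ of mean $1/8$ and variance $1/4$. A bridge is the sum of its midpoint displacement times a nonnegative tent function and an independent remainder. So the probability of the constraint is nonincreasing in that displacement. The constrained displacement is therefore stochastically at most $\zeta$.

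Put $g_k=\frac12(B'(k)+B'(k+1))-B^\circ(k+\frac12)$. The conditional probability that $B'>B^\circ$ everywhere is at most $\prod_{k=0}^{T-1}\Pr\{\zeta>-g_k\}$, with the $g_k$ held fixed. By \eqref{C0}, $\E|g_k|\le2C_0$. Hence, for $L>0$, the probability that at least half of the $g_k$ exceed $L$ is at most $4C_0/L$. By symmetry between the two paths,
\[
p_T\le\frac{8C_0}{L}+2\Pr\{\zeta>-L\}^{T/2}.
\]
Letting $T\to\infty$ and then $L\to\infty$ gives $p_T\to0$.

\emph{Step 4: Exchanging the paths.} As in the classical argument of \cite{km}, exchange the two paths after their first meeting, if there is one. This preserves $\mathbb W\otimes\mathbb W$ by the strong Markov property. It preserves the pointwise sum and maximum of the paths, and hence the product of their weights in \eqref{post}. Let $B''$ follow $B^\circ$ until the meeting and $B'$ afterwards. Then $(\Pi^\circ,B'')$ has the law of $(\Pi^\circ,B^\circ)$, and $B''(0)=B^\circ(0)$.

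Since $B^\circ(0)=-\ell$, observing $\Pi$ is the same as observing $(\Pi^\circ,B^\circ(0))$. Let $\psi$ be a conditional median of $B^\circ(T)$ given this pair. Then
\[
\kappa_T=\E|B''(T)-\psi|\ge\E|B'(T)-\psi|-\|B'(T)-\psi\|_2\sqrt{p_T}.
\]
Given $\Pi^\circ$, the variables $B'(T)$ and $\psi$ are independent, so the first term on the right is at least $\bar\kappa_T$. By \eqref{C0}, the mean conditional variance of $B^\circ(T)$ is at most $C_0^2$, given either $\Pi^\circ$ or $\Pi$. Thus $\|B'(T)-B^\circ(T)\|_2\le\sqrt2C_0$. A median lies within one standard deviation of the mean, so also $\|B^\circ(T)-\psi\|_2\le\sqrt2C_0$. We conclude that $0\le\bar\kappa_T-\kappa_T\le3C_0\sqrt{p_T}\to0$.

\emph{Step 5: The explicit lower bound.} We use a testing argument of Ziv--Zakai type \cite{zz}. Take $T=4/3$ and $q=4/9$. For $h>0$, let $g(s)=h(s/T)^2$. Then $g(T)=h$, $\int_0^Tg=qh$, and $\int_0^T(g')^2=h^2$. Let $\nu$ and $\nu_h$ be the laws of $(B,\Pi)$ and $(B-g,\Pi)$. By \eqref{lik} and the Cameron--Martin formula,
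\[
\frac{\dd\nu_h}{\dd\nu}(b,\omega)=e^{-h\xi-h^2/2}\,e^{qh}\,\mathbf 1\{b+g\preceq\omega\},
\]
where $\xi=h^{-1}\int_0^Tg'\,\dd b$ is standard normal under $\nu$. Under $\nu$ and given $b$, the indicator has mean $e^{-qh}$. Let $\Phi$ be the standard normal distribution function. Every estimator $\phi$ satisfies
\begin{align*}
\Pr\{|\phi(\Pi)-B(T)|\ge h/2\}
&\ge\nu\{\phi(\omega)-b(T)\ge h/2\}+\nu_h\{\phi(\omega)-b(T)<h/2\}\\
&\ge\int\min(\dd\nu,\dd\nu_h)=\E\min\big(e^{-qh},e^{-h\xi-h^2/2}\big)\\
&=e^{-qh}\Phi(q-h/2)+\Phi(-q-h/2).
\end{align*}
Integrating with respect to $h/2$ over $(0,\infty)$ gives
\[
\kappa\ge\kappa_{4/3}\ge\frac{\Phi(q)-1/2}{q}+\Phi'(q)-q\Phi(-q)=0.601\ldots
\]

\section{Proof of \eqref{lln}}\label{ap:lln}

The claim depends only on the law of $(N,K)$, so we may use the service times in \eqref{fcfs}. Let $i_0$ be the first packet generated after $u_0$. It is also the first index with $a_i>u_0$. The variables $v_{i_0},v_{i_0+1},\ldots$ are i.i.d.\ unit exponentials. Let $w$ be the work in the system at $u_0$. By memorylessness and Lemma \ref{le:tail}, $\E w=\E Q(u_0)$ is bounded.

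Fix a small $\eta>0$ with $1/\rho-\eta>1$. With probability tending to one, $\ve|B_\lambda|<\eta$ on $[0,T+1]$. Then \eqref{generated} gives $|t_i-a_i|\le\eta$ for all $i\ge i_0$ with $a_i\le t$. Consider a second queue with the same work at $u_0$ and the same service times, but with arrivals at the times $a_i$, $i\ge i_0$. By induction in \eqref{fcfs}, the delivery times of these packets in the two queues differ by at most $\eta$. The sojourn times in the second queue satisfy $y_{i+1}=(y_i-d)^++v_{i+1}$.

A complete gate $I_{i+1}$ is open exactly when $t_i'-a_i\le d-M\ve$. For large $\lambda$ and $i\ge i_0$, therefore,
\[
y_i\le1/\rho-3\eta\ \Longrightarrow\ I_{i+1}\text{ is open}\ \Longrightarrow\ y_i\le1/\rho+3\eta.
\]
On $\{w\le C\}$, the sequence $y_i$ lies between the sojourn times of two $D/M/1$ queues. One has spacing $1/\rho+\eta$ and initial wait zero, and the other has spacing $1/\rho-\eta$ and initial wait $C$. Their laws do not depend on $\lambda$. Apply the ergodic theorem to both, let $C\to\infty$, and then let $\eta\to0$, using the continuity of $\sigma(\cdot)$. For fixed $s\in(0,T]$, the fraction of open gates among the $s\tau/d+O(1)$ gates that begin in $[u_0,u_0+s\tau]$ converges in probability to $1-e^{-(1-\sigma)/\rho}=1-\sigma$.

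Since $\ve\tau\rho(1-\sigma)=1$, we obtain $\ve J(s)\to s$. The convergence is uniform because $J$ is nondecreasing.

\section{Proof of Lemma \ref{le:moment}}\label{ap:moment}

\emph{The lower tail.} Put
\[
U(w)=\frac{(\lambda-\delta/\ve)w-N(t)+N(t-w)}{\lambda\ve},\qquad0\le w\le t.
\]
Since $i\beta\le N(t_i')$, term $i$ of \eqref{Z} is at least $-U(t-t_i')$. The process $U$ has stationary independent increments. The inequality $e^{-x}-1+x\le x^2/2$ for $x\ge0$ gives $\E e^{\delta U(w)}\le e^{-\delta^2w/(2\tau)}$. So $e^{\delta U}$ is a supermartingale, and
\[
\Pr\Big\{\sup_{T\tau\le w\le t}U(w)\ge-z\Big\}\le e^{\delta z-\delta^2T/2}.
\]
This proves the first claim. With $T=0$, it also bounds the second moment of the negative part of $Z_\lambda$.

\emph{The upper tail.} Call a packet \emph{fresh} if it is generated after $t-\tau$ and finds the server idle. Whether packet $i$ is fresh is determined by $N$ and $v_1,\ldots,v_{i-1}$. The service times of successive fresh packets are therefore i.i.d.\ unit exponentials. Let $n=\lfloor\rho(1-\rho)\tau/8\rfloor$, and let $Y$ be the least of the first $n$ of them. It is exponential with rate $n$, so $\E(Y/\ve)^2$ is bounded by \eqref{scales}.

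Let $\mathcal E$ be the event that $Y\le1$ and that at least $n$ fresh packets are generated by $t-1$. We claim that $\Pr(\mathcal E^c)\le Ce^{-c\tau}$ for some constants $c,C>0$. By Lemma \ref{le:tail} and Chernoff bounds, the following two statements hold outside an event of such probability. First, the work present at $t-\tau$ plus the work arriving in $(t-\tau,t]$ is at most $(1+\rho)\tau/2$. Second, each cell of a grid of mesh $3/(2\rho)$ covering $[t-\tau,t]$ contains at least $\beta$ events, and hence a generation time.

When both hold, the server is idle for at least $(1-\rho)\tau/2-1$ in $[t-\tau,t-1]$, in stretches of length at most $3/\rho$. Every stretch except possibly the last ends with a fresh packet. For large $\lambda$ this gives at least $n$ fresh packets. Since $\Pr\{Y>1\}=e^{-n}$, the claim follows.

On $\mathcal E$, the packet attaining $Y$ is delivered by $t$ and has $t_i'-id=X(t_i)+Y$. Hence
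\[
Z_\lambda\le\frac Y\ve+\sup_{t-\tau\le u\le t}\frac{|X(u)-X(t)|}{\ve}+\delta.
\]
The middle term has second moment at most $4$ by Doob's inequality. On $\mathcal E^c$ we use $R(t)\ge\beta K(t)$, which holds once $\lambda\ge\delta/\ve$. It gives $Z_\lambda\le d(Q(t)+1)/\ve$. By Lemma \ref{le:tail} and the Cauchy--Schwarz inequality, $\mathcal E^c$ contributes $O(\ve^{-2}e^{-c\tau/2})=o(1)$ to $\E(Z_\lambda^+)^2$.

\section{Proof of Lemma \ref{le:ends}}\label{ap:ends}

Use the notation of Section IV-B with $\ve=\lambda^{-1/3}$ and $\tau=\lambda^{1/3}$. The convergence of $B_\lambda$ and the rule \eqref{key} remain valid. Fix $T$ and $M$. Define $\bar K$ to agree with $K$ up to $u_0$, and afterwards to increase by one at a tick $u$ exactly when $u>a_{\bar K(u-)+1}+M\ve$. This is the output of a reference queue with arrival times $a_i+M\ve$. The pair $(x_0,\bar K)$ is independent of $B_\lambda$.

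If $|B_\lambda|<M$ on $[0,T]$, then by \eqref{key} the processes $K$ and $\bar K$ agree until the first tick $u$ with $u\in I_{\bar K(u-)+1}$. The set of such times $u$ is predictable. So the mean number of these ticks in $(u_0,t]$ equals the mean length of that set within $(u_0,t]$. A gate $I_i$ contributes at most $2M\ve$ to the length, and only if packet $i$ finds the reference queue empty.

For large $\lambda$, at most one gate that meets $(u_0,t]$ has $a_i\le u_0$. At most $n=\lfloor T\tau/d\rfloor+2$ have $a_i>u_0$. Initial work can only lower the chance of finding the queue empty. So, for the $(j+1)$th of the latter packets, that chance is at most
\[
\pi_j(d)=\Pr\Big\{\sum_{l=1}^k(v_l-d)\le0\text{ for all }k\le j\Big\}.
\]
The mean number of the ticks in question is therefore at most
\begin{equation}\label{endsbound}
2M\ve\Big(1+\sum_{j=0}^{n-1}\pi_j(d)\Big).
\end{equation}
If $d\to\infty$, this tends to zero because $\ve\tau=1$. If $d\to1$, the sum is at most $k+n\pi_k(d)$ for each fixed $k$, so the upper limit of \eqref{endsbound} is at most $2MT\pi_k(1)$. A nondegenerate random walk of mean zero is unbounded above, so $\pi_k(1)\to0$ as $k\to\infty$. Thus \eqref{endsbound} tends to zero in this case too.

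Let $M\to\infty$ sufficiently slowly. Then $K=\bar K$ on $[0,t]$ with probability tending to one. The argument in \eqref{clip}, now with an estimate $\tilde B$ independent of $B_\lambda$, gives
\[
\liminf\frac{e(t)}{\lambda^{2/3}}\ge\E|B(T)|=\sqrt{2T/\pi}.
\]
Since $T$ is arbitrary, the lemma follows.

\begin{thebibliography}{99}
\bibitem{wce} M.~Wang, W.~Chen, and A.~Ephremides, ``Real-time reconstruction of counting process through queues,'' arXiv:1901.08197, 2019.
\bibitem{kyg} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{spu} Y.~Sun, Y.~Polyanskiy, and E.~Uysal, ``Sampling of the Wiener process for remote estimation over a channel with random delay,'' arXiv:1707.02531, 2017.
\bibitem{rmb} M.~Rabi, G.~V. Moustakides, and J.~S. Baras, ``Adaptive sampling for linear state estimation,'' arXiv:0904.4358, 2009.
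\bibitem{av} V.~Anantharam and S.~Verd\'u, ``Bits through queues,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~1, 1996.
\bibitem{sv} R.~Sundaresan and S.~Verd\'u, ``Capacity of queues via point-process channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~6, 2006.
\bibitem{larson} R.~C. Larson, ``The queue inference engine: Deducing queue statistics from transactional data,'' \emph{Management Science}, vol.~36, no.~5, 1990.
\bibitem{ant} A.~Asanjarani, Y.~Nazarathy, and P.~Taylor, ``A survey of parameter and state estimation in queues,'' arXiv:2012.14614.
\bibitem{burke} P.~J. Burke, ``The output of a queuing system,'' \emph{Operations Research}, vol.~4, no.~6, 1956.
\bibitem{bjr} M.~Bibinger, M.~Jirak, and M.~Rei\ss, ``Volatility estimation under one-sided errors with applications to limit order books,'' arXiv:1408.3768, 2014.
\bibitem{rsh} M.~Rei\ss{} and J.~Schmidt-Hieber, ``Posterior contraction rates for support boundary recovery,'' arXiv:1703.08358, 2017.
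\bibitem{mr} A.~Meister and M.~Rei\ss, ``Asymptotic equivalence for nonparametric regression with non-regular errors,'' \emph{Probab. Theory Related Fields}, vol.~155, 2013.
\bibitem{gbkb} A.~Guruswamy, R.~S. Blum, S.~Kishore, and M.~Bordogna, ``Minimax optimum estimators for phase synchronization in IEEE 1588,'' arXiv:1503.00080, 2015.
\bibitem{olson} E.~Olson, ``A passive solution to the sensor synchronization problem,'' in \emph{Proc. IEEE/RSJ IROS}, 2010.
\bibitem{kleinrock} L.~Kleinrock, \emph{Queueing Systems, Volume 1: Theory}. Wiley, 1975.
\bibitem{kingman} J.~F.~C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika}, vol.~49, 1962.
\bibitem{km} S.~Karlin and J.~McGregor, ``Coincidence probabilities,'' \emph{Pacific J. Math.}, vol.~9, 1959.
\bibitem{zz} J.~Ziv and M.~Zakai, ``Some lower bounds on signal parameter estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~15, no.~3, 1969.
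\end{thebibliography}

\end{document}
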